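\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\RE}{\varphi_{\gamma}^{\texttt{Ryu}}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A short convergence proof for the relaxed Ryu splitting method in structured nonconvex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorems of Alcantara and Atenas on a relaxed Ryu splitting method, which minimizes the sum of two smooth convex functions and one proper closed function. Sufficient descent of their envelope is obtained by evaluating an affine function, under a $2\times2$ matrix condition that covers all of their stepsizes. Subsequential convergence then follows by taking limits in one inequality, with no Lagrangian, subdifferential calculus or continuity of the envelope. The same inequality also gives subsequential convergence for small stepsizes in the case they left open, that of Ryu's original method.
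\end{abstract}

\section{Introduction}

Splitting methods minimize a sum of functions by treating one summand at a time. For two summands, the Douglas--Rachford method was analyzed in the nonconvex setting by Li and Pong \cite{LP} and by Themelis and Patrinos \cite{TP}. For three or more, nonconvex analyses of Davis--Yin type methods can be found in \cite{BZ,ALT} and, with vanishing stepsizes, in \cite{AS}. This note concerns Ryu's three-operator method \cite{Ryu}, a relaxed form of which was introduced for nonconvex problems by Alcantara and Atenas \cite{AA}.

The problem is
\begin{equation}\label{problem}
\min_{x\in\R^d}\ \varphi(x)\coloneqq f_1(x)+f_2(x)+f_3(x).
\end{equation}
The method of \cite{AA} has parameters $\gamma,\lambda>0$ and $\alpha\in(0,1]$. From any $z^0=(z_1^0,z_2^0)\in\R^d\times\R^d$, it computes
\begin{equation}\label{iteration}
\left\{\begin{aligned}
x_1^k&=\prox_{\gamma f_1}(z_1^k),\\
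x_2^k&=\prox_{\frac{\gamma}{\alpha}f_2}\bigl(\tfrac1\alpha z_2^k+x_1^k\bigr),\\
x_3^k&\in\prox_{\gamma f_3}(x_1^k-z_1^k+x_2^k-z_2^k),\\
z_i^{k+1}&=z_i^k+\lambda(x_3^k-x_i^k),\qquad i=1,2.
\end{aligned}\right.
\end{equation}
Ryu's method is the case $\alpha=1$. The hypotheses of \cite{AA}, which are in force in every statement below, are as follows.

\begin{assumption}[Blanket assumption]\label{blanket}
\leavevmode
\begin{itemize}
\item[(a)] $f_1,f_2:\R^d\to\R$ are convex and differentiable, and $\nabla f_i$ is $L_i$-Lipschitz, with $L_i>0$.
\item[(b)] $f_3:\R^d\to\R\cup\{+\infty\}$ is proper and lower semicontinuous (lsc).
\item[(c)] $\varphi$ attains its minimum.
\end{itemize}
\end{assumption}

For an explicit range of parameters, Alcantara and Atenas prove that an envelope function decreases sufficiently along \eqref{iteration} \cite[Theorem 1]{AA}, and that cluster points are critical \cite[Theorem 2]{AA}. Their proof, the only one we know of, uses four propositions and five lemmas besides the textbook inequalities for smooth functions. We prove both theorems from those inequalities and one short proposition.

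We keep their envelope. We also keep the first move of their descent argument, which goes back to \cite[Theorem 4.1]{TP}: the new quadratic model is tested at the old minimizer. The savings come from three observations.
\begin{itemize}
\item Consecutive models differ by an affine function, whose slope and value at one point can be read off. This replaces \cite[Lemmas 1, 3 and 4]{AA}.
\item The two smooth blocks are coupled only through the increment of a gradient step on $f_2$, and a gradient step is nonexpansive. In \cite{AA} this increment is split in two, at the cost of two Young inequalities, two auxiliary parameters and a lemma on how to choose them \cite[Lemma 5]{AA}. Kept whole, it needs only the Cauchy--Schwarz inequality.
\item If the envelope is compared with $\varphi$ at an \emph{arbitrary} point, then the limit of the comparison says that each cluster point $x^*$ lies in $\prox_{\gamma\varphi}(x^*)$. This gives criticality and the limiting value together. It removes the need for continuity of the envelope, the study of fixed points, and the augmented Lagrangian with its subdifferential \cite[Propositions 2 and 4, Lemma 6]{AA}.
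\end{itemize}
The use of majorizing models and their envelopes is developed in \cite{TP,Them}, and taking limits in the inequality that defines a proximal step is a familiar device; see, for instance, \cite{ABS,LP}.

Section~\ref{s:prelim} fixes notation, and Section~\ref{s:envelope} proves the proposition on the envelope. Section~\ref{s:convergence} proves the two theorems. Section~\ref{s:limiting}, which those proofs do not use, treats the case $\alpha=1$ left open in \cite{AA}. Section~\ref{s:conclusion} concludes.

\section{Preliminaries and notation}\label{s:prelim}

We write $\beta\coloneqq1-\alpha$ and $(\alpha_1,\alpha_2)\coloneqq(\alpha,\beta)$. For a pair $p=(p_1,p_2)$ of vectors, $\norm p^2\coloneqq\norm{p_1}^2+\norm{p_2}^2$. The set $\prox_{\gamma f}(z)$ consists of the minimizers of $f+\frac1{2\gamma}\norm{\cdot-z}^2$.

A point $x$ is \emph{critical} if $0\in\partial\varphi(x)$, where $\partial$ is the limiting subdifferential. This subdifferential contains the Fr\'echet subdifferential \cite[Definition 8.3]{RW}. Hence $x$ is critical whenever $\varphi(x)$ is finite and $\varphi(y)\ge\varphi(x)+o(\norm{y-x})$ as $y\to x$.

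The following textbook fact is the only result we quote.

\begin{lemma}[{\cite[Lemma 5.7 and Theorem 5.8]{Beck}}]
Let $f:\R^d\to\R$ be convex with an $L$-Lipschitz gradient. For all $x,y\in\R^d$,
\begin{gather}
\tfrac1{2L}\norm{\nabla f(y)-\nabla f(x)}^2\le f(y)-f(x)-\inner{\nabla f(x)}{y-x}\le\tfrac L2\norm{y-x}^2,\label{smooth}\\
\tfrac1{L}\norm{\nabla f(y)-\nabla f(x)}^2\le\inner{\nabla f(y)-\nabla f(x)}{y-x}\le L\norm{y-x}^2.\label{coco}
\end{gather}
\end{lemma}

\section{A two-sided bound for the envelope}\label{s:envelope}

The first two lines of \eqref{iteration} minimize smooth strongly convex functions, so they are equivalent to
\begin{equation}\label{z}
z_1^k=x_1^k+\gamma\nabla f_1(x_1^k),\qquad z_2^k=\alpha(x_2^k-x_1^k)+\gamma\nabla f_2(x_2^k).
\end{equation}
For $i=1,2$, define the quadratic model
\[
q_i^k(y)\coloneqq f_i(x_i^k)+\inner{\nabla f_i(x_i^k)}{y-x_i^k}+\frac{\alpha_i}{2\gamma}\norm{y-x_i^k}^2.
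\]
The value at $z^k$ of the \emph{relaxed Ryu envelope} of \cite{AA} is
\begin{equation}\label{envelope}
E_k\coloneqq\RE(z_1^k,z_2^k)=\inf_{y\in\R^d}\ \bigl\{f_3(y)+q_1^k(y)+q_2^k(y)\bigr\}.
\end{equation}
The next statement is a variant of \cite[Propositions 1 and 3]{AA} in which the point $y$ in the upper bound is left free.

\begin{proposition}\label{p:sandwich}
Let $\gamma<1/(L_1+L_2)$. Then \eqref{iteration} is well defined, $E_k$ is finite, the infimum in \eqref{envelope} is attained at $x_3^k$, and for every $y\in\R^d$,
\begin{equation}\label{sandwich}
\varphi(x_3^k)+\sum_{i=1}^2\frac{\alpha_i-\gamma L_i}{2\gamma}\norm{x_3^k-x_i^k}^2
\ \le\ E_k\ \le\
\varphi(y)+\sum_{i=1}^2\frac{\alpha_i}{2\gamma}\norm{y-x_i^k}^2.
\end{equation}
\end{proposition}

\begin{proof}
Put $w=x_1^k-z_1^k+x_2^k-z_2^k$. By \eqref{z}, the gradient of $q_1^k+q_2^k$ at $y$ is $(y-w)/\gamma$. Thus $\prox_{\gamma f_3}(w)$ is the set of minimizers of $Q\coloneqq f_3+q_1^k+q_2^k$. By \eqref{smooth},
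\[
\varphi(y)+\sum_{i=1}^2\frac{\alpha_i-\gamma L_i}{2\gamma}\norm{y-x_i^k}^2\le Q(y)\le\varphi(y)+\sum_{i=1}^2\frac{\alpha_i}{2\gamma}\norm{y-x_i^k}^2.
\]
The left side is coercive, since $\varphi$ is bounded below and $\sum_i(\alpha_i-\gamma L_i)>0$. So the proper lsc function $Q$ has a minimizer, and \eqref{sandwich} follows from $Q(x_3^k)=E_k\le Q(y)$.
\end{proof}

\section{Convergence of the relaxed method}\label{s:convergence}

In this section $\lambda\in(0,2)$ and $\alpha\in(0,1)$, and the stepsize satisfies
\begin{equation}\label{stepsize}
2\gamma\max\{L_1,L_2\}\le\lambda,\qquad
S\coloneqq\begin{pmatrix}\alpha(2-\lambda)-2\beta\gamma L_1&-\alpha\beta\\-\alpha\beta&\beta(2\alpha-\lambda)-2\alpha\gamma L_2\end{pmatrix}\succ0.
\end{equation}
The inequality $S_{22}>0$ forces $\lambda<2\alpha$ and $\gamma L_2<\beta$. Since $\gamma L_1\le\lambda/2$, we have
\begin{equation}\label{small}
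\gamma L_1<\alpha\quad\text{and}\quad\gamma L_2<\beta.
\end{equation}
In particular, Proposition~\ref{p:sandwich} applies.

\begin{remark}[All parameters of \cite{AA} are covered]\label{r:range}
Both theorems of \cite{AA} take $\lambda\in(0,2)$, $\alpha$ in a subinterval of $(0,1)$, and $\gamma$ in a set $\Gamma$. Membership in $\Gamma$ requires, for certain $\epsilon_1,\epsilon_2>0$,
\[
\gamma\le\frac{\lambda}{2L_1},\qquad
\gamma\le\frac{\lambda}{2L_2}-\frac{\alpha}{2\epsilon_2},\qquad
\gamma<\frac{\alpha(2-\lambda-\beta\epsilon_1)}{\alpha\epsilon_2+2\beta L_1},\qquad
\gamma<\frac{\beta(\epsilon_1(2\alpha-\lambda)-\alpha)}{2\alpha L_2\epsilon_1}.
\]
The first two bounds give the first half of \eqref{stepsize}. The last two give $S_{11}>\alpha\beta\epsilon_1$ and $S_{22}>\alpha\beta/\epsilon_1$, so $S\succ0$.
\end{remark}

\subsection{Sufficient decrease of the envelope}

For $i=1,2$, set
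\[
r_i^k\coloneqq x_3^k-x_i^k,\qquad u_i^k\coloneqq x_i^{k+1}-x_i^k,\qquad v_i^k\coloneqq\gamma\bigl(\nabla f_i(x_i^{k+1})-\nabla f_i(x_i^k)\bigr).
\]
Since $z^{k+1}-z^k=\lambda r^k$, taking differences in \eqref{z} gives
\begin{equation}\label{increments}
\lambda r_1^k=u_1^k+v_1^k,\qquad\lambda r_2^k=\alpha(u_2^k-u_1^k)+v_2^k.
\end{equation}

\begin{theorem}[Sufficient descent]\label{t:descent}
Assume \eqref{stepsize}. Let $\sigma>0$ be the least eigenvalue of $S$, and let $M=\sigma/(12\lambda\gamma)$. Then, for all $k\ge0$,
\[
E_k-E_{k+1}\ \ge\ 6M\norm{u^k}^2\ \ge\ M\norm{z^{k+1}-z^k}^2.
\]
\end{theorem}

\begin{proof}
We omit the index $k$ on $r,u,v$. The function $\gamma(q_i^k-q_i^{k+1})$ is affine, with gradient $\alpha_iu_i-v_i$. By \eqref{smooth} and $2\gamma L_i\le\lambda$, its value at $x_i^k$ is at least $\frac1\lambda\norm{v_i}^2-\frac{\alpha_i}2\norm{u_i}^2$. The point $x_3^k=x_i^k+r_i$ attains the infimum $E_k$ and is a candidate for the infimum $E_{k+1}$. Therefore
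\begin{align*}
2\lambda\gamma(E_k-E_{k+1})
&\ge\sum_{i=1}^2\Bigl(2\norm{v_i}^2-\lambda\alpha_i\norm{u_i}^2+2\inner{\alpha_iu_i-v_i}{\lambda r_i}\Bigr)\\
&=\alpha(2-\lambda)\norm{u_1}^2-2\beta\inner{u_1}{v_1}\\
&\quad+\beta(2\alpha-\lambda)\norm{u_2}^2+2(\beta-\alpha)\inner{u_2}{v_2}-2\alpha\inner{u_1}{\beta u_2-v_2},
\end{align*}
where the equality is \eqref{increments}. By \eqref{coco}, $0\le\inner{u_i}{v_i}\le\gamma L_i\norm{u_i}^2$. By \eqref{coco} and \eqref{small}, $\norm{v_2}^2\le2\beta\inner{u_2}{v_2}$, that is, $\norm{\beta u_2-v_2}\le\beta\norm{u_2}$. Hence
\[
2\lambda\gamma(E_k-E_{k+1})\ge S_{11}\norm{u_1}^2+S_{22}\norm{u_2}^2-2\alpha\beta\norm{u_1}\norm{u_2}\ge\sigma\norm u^2.
\]
Finally, \eqref{increments} and \eqref{small} give $\norm{\lambda r_1}\le2\norm{u_1}$ and $\norm{\lambda r_2}\le\norm{u_1}+\norm{u_2}$, so $\norm{\lambda r}^2\le6\norm u^2$.
\end{proof}

\subsection{Subsequential convergence}

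By Remark~\ref{r:range}, Theorem~\ref{t:descent} contains \cite[Theorem 1]{AA}, and the next result contains \cite[Theorem 2]{AA}. There, all the iterates are assumed bounded in parts (ii) and (iii). Here boundedness is needed for one assertion only.

\begin{theorem}[Subsequential convergence]\label{t:convergence}
Assume \eqref{stepsize}. Every sequence generated by \eqref{iteration} has the following properties.
\begin{itemize}
\item[(i)] $x_i^{k+1}-x_i^k\to0$ for $i=1,2,3$. Also $z_i^{k+1}-z_i^k\to0$ and $x_3^k-x_i^k\to0$ for $i=1,2$.
\item[(ii)] If $x^*$ is a cluster point of $(x_3^k)_k$, then $\RE(z_1^k,z_2^k)\to\varphi(x^*)$. If moreover $(x_3^k)_k$ is bounded, then $f_1(x_1^k)+f_2(x_2^k)+f_3(x_3^k)\to\varphi(x^*)$.
\item[(iii)] The three sequences $(x_i^k)_k$ have the same cluster points. Each cluster point $x^*$ lies in $\prox_{\gamma\varphi}(x^*)$ and is a critical point of \eqref{problem}.
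\end{itemize}
\end{theorem}

\begin{proof}
By \eqref{sandwich} and \eqref{small}, $E_k\ge\min\varphi$. Theorem~\ref{t:descent} then gives
\begin{equation}\label{limits}
E_k\to E_*\in\R,\qquad u^k\to0,\qquad r^k\to0.
\end{equation}
The rest of the proof uses only \eqref{limits} and Proposition~\ref{p:sandwich}. As $z^{k+1}-z^k=\lambda r^k$ and $x_3^{k+1}-x_3^k=r_1^{k+1}+u_1^k-r_1^k$, we obtain (i) and the first sentence of (iii).

Take a subsequence along which $x_3^k$, and hence also $x_1^k$ and $x_2^k$, tends to $x^*$. Since $\varphi$ is lsc and $\alpha_1+\alpha_2=1$, passing to the limit in \eqref{sandwich} gives
\[
\varphi(x^*)\le E_*\le\varphi(y)+\frac1{2\gamma}\norm{y-x^*}^2\qquad\text{for all }y\in\R^d.
\]
The choice $y=x^*$ shows that $E_*=\varphi(x^*)$. The inequality between the outer terms shows that $x^*\in\prox_{\gamma\varphi}(x^*)$ and that $x^*$ is critical. Lastly,
\[
E_k-\sum_{i=1}^3f_i(x_i^k)=\sum_{i=1}^2\Bigl(\inner{\nabla f_i(x_i^k)}{r_i^k}+\frac{\alpha_i}{2\gamma}\norm{r_i^k}^2\Bigr).
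\]
If $(x_3^k)_k$ is bounded, then so are the gradients on the right, and the right side tends to $0$.
\end{proof}

\section{The limiting case $\alpha=1$}\label{s:limiting}

The analysis in \cite{AA} requires $\frac12(2\lambda-3+\sqrt{9-4\lambda})<\alpha<1$. If no explicit stepsize bound is wanted, then \eqref{sandwich} and \eqref{increments} suffice for a wider range that includes Ryu's original method. The proof uses the classical rescaling that makes a stable triangular matrix a contraction.

\begin{theorem}[Small stepsizes]\label{t:limiting}
Let $0<\lambda<2\alpha\le2$. There is $\bar\gamma>0$, depending only on $\alpha,\lambda,L_1,L_2$, such that (i)--(iii) of Theorem~\ref{t:convergence} hold for all $\gamma\in(0,\bar\gamma)$.
\end{theorem}

\begin{proof}
All constants below, including the thresholds implicit in ``small $\gamma$'', depend only on $\alpha,\lambda,L_1,L_2$. Put $L=\max\{L_1,L_2\}$. For a pair $p=(p_1,p_2)$, define
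\[
Ap\coloneqq\bigl(\lambda p_1,\ \lambda p_1+\tfrac\lambda\alpha p_2\bigr),\qquad s(p)\coloneqq\alpha p_1+\beta p_2,\qquad t(p)\coloneqq p_1-p_2.
\]
Then $s(Ap)=\frac\lambda\alpha s(p)$ and $t(Ap)=\lambda t(p)-\frac\lambda\alpha s(p)$. In the coordinates $(s,\epsilon t)$, the map $I-A$ therefore has the matrix
\[
\begin{pmatrix}1-\lambda/\alpha&0\\ \epsilon\lambda/\alpha&1-\lambda\end{pmatrix}.
\]
Its diagonal entries lie in $(-1,1)$, so we can fix $\epsilon>0$ for which its spectral norm is less than $1$. Thus $I-A$ is a strict contraction in the norm $N$ given by
\begin{equation}\label{N}
N(p)^2\coloneqq\norm{s(p)}^2+\epsilon^2\norm{t(p)}^2=\alpha\norm{p_1}^2+\beta\norm{p_2}^2+(\epsilon^2-\alpha\beta)\norm{t(p)}^2.
\end{equation}

Equation \eqref{increments} reads $u^k=A(r^k-v^k/\lambda)$, and $\norm{v^k}\le\gamma L\norm{u^k}$. For small $\gamma$ this gives first $\norm{u^k}\le2\norm A\norm{r^k}$, and then $\norm{u^k-Ar^k}\le C\gamma\norm{r^k}$ for a constant $C$. Hence there is a constant $\theta\in(0,1)$ such that, for small $\gamma$ and all $k$,
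\[
N(r^k-u^k)^2\le\theta N(r^k)^2.
\]

Now apply \eqref{sandwich} at step $k+1$ with $y=x_3^k$, so that $y-x_i^{k+1}=r_i^k-u_i^k$. Multiply the outer terms by $2\gamma$ and add $(\epsilon^2-\alpha\beta)\norm{x_2^{k+1}-x_1^{k+1}}^2$ to both. Since $t(r^{k+1})=t(r^k-u^k)=x_2^{k+1}-x_1^{k+1}$, identity \eqref{N} yields
\[
2\gamma\varphi(x_3^{k+1})+N(r^{k+1})^2-\gamma L\norm{r^{k+1}}^2\le2\gamma\varphi(x_3^k)+\theta N(r^k)^2\eqqcolon V_k.
\]
For small $\gamma$ we have $\gamma L\norm{\cdot}^2\le\frac{1-\theta}2N(\cdot)^2$, and so $V_{k+1}+\frac{1-\theta}2N(r^{k+1})^2\le V_k$. As $V_k$ is finite and bounded below, it converges and $r^k\to0$. Then $u^k\to0$ and $\varphi(x_3^k)$ converges. By \eqref{sandwich} with $y=x_3^k$, $E_k$ has the same limit. This is \eqref{limits}, and the proof of Theorem~\ref{t:convergence} applies from there.
\end{proof}

\begin{remark}[The condition $\lambda<2\alpha$ is necessary]
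Let $f_1=f_2=0$ and let $f_3$ be the indicator function of $\{0\}$. Then $x_3^k=0$ and $r^{k+1}=(I-A)r^k$, so $s(r^k)=(1-\lambda/\alpha)^ks(r^0)$. Choose $z_1^0\ne0$ and $z_2^0=0$, so that $s(r^0)=-z_1^0\neq0$. If $\lambda\ge2\alpha$, then (i) fails for every $\gamma>0$.
\end{remark}

\section{Conclusion}\label{s:conclusion}

The theorems of \cite{AA} follow, on their whole parameter range, from the two-sided bound \eqref{sandwich} and the evaluation of one affine function per smooth block. For $\alpha\in(0,1]$, the same bound shows that the conclusions of Theorem~\ref{t:convergence} are guaranteed for small stepsizes exactly when $\lambda<2\alpha$. We have not tried to find the largest admissible stepsize, either in \eqref{stepsize} or in Theorem~\ref{t:limiting}.

\end{document}
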